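# The Complexity of Constraint Aggregation on General Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast $m$ linear equations can be satisfied on a known convex compact set in $\mathbb R^n$ when the matrix is available only through residuals and aggregated rows. One residual and one aggregate count as an iteration, other computations are free, and the squared Euclidean residual is measured relative to its maximum on the set. For deterministic methods and the worst set, the number of iterations needed for accuracy $\epsilon$ is shown to be of order $\min\{m,\,n,\,1/\epsilon,\,(n/\epsilon)^{1/3}\}$, up to a factor $(\ln n)^{1/3}$. In this setting the constraint aggregation procedure of Ermoliev, Kryazhimskii and Ruszczyński is asymptotically optimal, constant included, for $k=o(\sqrt{n/\ln n})$ iterations and $m\ge 2k+2$. For $k\gg\sqrt n$ its residual estimate can be improved on every convex set. The procedure remains asymptotically optimal among randomized methods when $m$ and $n$ are sufficiently large powers of $k$. Among deterministic methods it is optimal, up to a constant number of iterations, on an explicit polytope described by $k^{O(\log k)}$ linear constraints.

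*Key words:* Constraint aggregation, oracle complexity, constrained least squares, tree codes, linear programming.

## 1 Introduction

This article is concerned with the amount of work needed to solve the problem

$$\min f(x) \tag{1.1}$$
$$Ax=b, \tag{1.2}$$
$$x\in X, \tag{1.3}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $X\subset\mathbb R^n$ is convex and compact, and $A$ is an $m\times n$ matrix. We write $|\cdot|$ for the Euclidean norm, $f^*$ for the optimal value, and

$$K_A=\max_{x\in X}|Ax-b|^2 .$$

The pair $(A,b)$ is called *admissible* if (1.2)-(1.3) has a solution and $K_A>0$.

Ermoliev, Kryazhimskii and Ruszczyński [6] studied the situation in which $f$ and $X$ are easy and the equations are numerous. Their procedure sets $x^{j+1}=x^j+\tau_j(u^j-x^j)$, where $u^j$ minimizes $f$ on $X$ subject to the single inequality $\langle Ax^j-b,Au-b\rangle\le0$. If $x^0$ minimizes $f$ on $X$ and $\tau_j=1/(j+2)$, their argument shows that $(j+1)^2|Ax^j-b|^2$ grows by at most $K_A$ per step. Hence

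$$f(x^k)\le f^*,\qquad |Ax^k-b|^2\le\frac{K_A}{k+1}. \tag{1.4}$$

This estimate involves no dimension, no multiplier and no norm on the variables. On a ball or a simplex, however, much faster methods are known. Our aim is to decide whether the slow rate in (1.4) belongs to the procedure or to the problem.

We therefore give a competing method every advantage. It knows $f$, $X$ and $b$ and may compute with them without charge. In one *iteration* it chooses any $x\in\mathbb R^n$ and receives $Ax$, and then chooses any $s\in\mathbb R^m$ and receives the aggregated row $A^Ts$. After $k$ iterations it returns a point $\hat x\in X$. The procedure of [6] is of this kind. So is every first-order method for minimizing $|Ax-b|^2$ on $X$. Taking $f\equiv0$, define

$$E_k(m,n)=\sup_X\ \inf_{\text{method}}\ \sup_{(A,b)}\ \frac{|A\hat x-b|^2}{K_A},$$

where the infimum is over deterministic methods, which may depend on $X$, and the inner supremum is over admissible pairs. Our main result is that for $k\ge1$ and $m,n\ge2k+2$

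$$\frac{1}{(k+1)\left(1+C(k+1)\sqrt{\ln n/n}\right)^{2}}\ \le\ E_k(m,n)\ \le\ \min\left\{\frac1{k+1},\frac{n}{k^3}\right\}, \tag{1.5}$$

with an absolute constant $C$. Thus, for about $\sqrt n$ iterations, nothing is gained in the worst case by storing more aggregates or by exploiting the geometry of $X$. After that, every convex set admits a faster method. We also show that (1.4) is asymptotically sharp for randomized methods in polynomial dimensions, and for deterministic methods on an explicit linear program of quasi-polynomial size.

Earlier lower bounds of order $1/k$ do not answer the question. Those for the Frank-Wolfe method [9, 14] allow only linear minimization over $X$. Those of [8], which underlie the affine-invariant theory of [1], use non-quadratic functions. Lower bounds for matrix-vector products have concerned particular sets on which acceleration is possible. On a Euclidean ball the optimal order is $k^{-2}$ [15]. For the closely related matrix games on a simplex it corresponds to $k^{-3}$, up to logarithmic factors [11, 13, 18]. The upper bound $n/k^3$ in (1.5) combines the theorem of Kiefer and Wolfowitz [12] with an estimate in the Frobenius norm, of a type known for Euclidean balls (see [10] and the references there). The main work lies in constructing the sets for the lower bounds.

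Three matters remain open: the logarithmic gap in (1.5), the exact dependence of the randomized complexity on $m$ and $n$, and the existence of a hard linear program of polynomial size.

In section 2 we describe the faster procedure. Section 3 recalls a chain construction, and section 4 combines it with a tree of almost orthogonal vectors to prove the lower bound in (1.5). Randomized methods are treated in section 5. Section 6 contains the hard linear program. In section 7 we show that the linear programs with simple bounds considered in [6] are strictly easier.

## 2 The procedure with accumulated aggregates

Passing to the affine hull, we may assume that $X$ has interior points. By [12], there is a probability measure $\mu$ on $X$, with mean $\bar x$ and nonsingular covariance matrix $\Sigma$, such that

$$\|x-\bar x\|_\mu^2\le n\quad\text{for all }x\in X,\qquad\text{where }\|y\|_\mu^2=\langle y,\Sigma^{-1}y\rangle. \tag{2.1}$$

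Indeed, put $\tilde x=(x,1)$ and let $\mu$ maximize the determinant of $H=\int\tilde x\tilde x^Td\mu$. Differentiation towards a point mass gives $\langle\tilde x,H^{-1}\tilde x\rangle\le n+1$, and the left side equals $1+\|x-\bar x\|_\mu^2$. The measure depends only on $X$.

Fix a level $\varphi$. For $j=0,1,\dots,k$ let $u^j$ solve

$$\min\left\{\|u-\bar x\|_\mu:\ u\in X,\ f(u)\le\varphi,\ \langle r^i,Au-b\rangle=0\ \text{ for } 0\le i<j\right\}, \tag{2.2}$$

where $r^i=Au^i-b$. If a subproblem is infeasible, then $\varphi<f^*$ and we stop. If $r^j=0$ for some $j<k$, we return $u^j$. Otherwise we return the convex combination

$$\hat x=\sum_{j<k}|r^j|^{-2}u^j\Big/\sum_{j<k}|r^j|^{-2}. \tag{2.3}$$

Only $Au^j$ and $A^Tr^j$ with $j<k$ are needed, so the procedure makes at most $k$ iterations.

**Theorem 2.1.** *For every $k\ge1$ the procedure (2.2)-(2.3) either establishes that $\varphi<f^*$ or returns a point $\hat x\in X$ with*

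$$f(\hat x)\le\varphi,\qquad |A\hat x-b|^2\le\frac{nK_A}{k^3}.$$

**Proof.** We may assume that all subproblems are feasible and that $\rho_j=|r^j|>0$ for $j<k$. The first inequality follows from convexity. By (2.2) the residuals are mutually orthogonal. Hence the vectors $e_j=r^j/\rho_j$ are orthonormal, and

$$\rho_j=\langle e_j,A(u^j-u^{j+1})\rangle\le|\Sigma^{1/2}A^Te_j|\;\|u^j-u^{j+1}\|_\mu. \tag{2.4}$$

For the first factor we have

$$\sum_{j<k}|\Sigma^{1/2}A^Te_j|^2\le\operatorname{tr}(A\Sigma A^T)=\int|A(x-\bar x)|^2d\mu\le\int|Ax-b|^2d\mu\le K_A .$$

Next, $u^j$ is the projection of $\bar x$ onto a convex set containing $u^{j+1}$. Therefore

$$\|u^j-u^{j+1}\|_\mu^2\le\|u^{j+1}-\bar x\|_\mu^2-\|u^j-\bar x\|_\mu^2 .$$

By (2.1) these terms sum to at most $n$. Summing (2.4) and using the Cauchy-Schwarz inequality, we obtain $(\sum\rho_j)^2\le nK_A$. Orthogonality and the convexity of $\rho\mapsto\rho^{-2}$ now give

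$$|A\hat x-b|^2=\Big(\sum_{j<k}\rho_j^{-2}\Big)^{-1}\le\frac{(\sum_{j<k}\rho_j)^2}{k^3}\le\frac{nK_A}{k^3}.\qquad\square$$

Together with (1.4), this proves the upper bound in (1.5).

If $f^*$ is known, we take $\varphi=f^*$. Otherwise we bisect the interval $[\min_Xf,\max_Xf]$, raising its lower end after an infeasible run and lowering its upper end after a successful one. If the interval has length $V>\delta>0$, then $1+\lceil\log_2(V/\delta)\rceil$ runs give a point with $f(\hat x)\le f^*+\delta$ and the residual of Theorem 2.1. As in [6], no constraint qualification is needed.

## 3 The resisting chain

In sections 3-6 we take $f\equiv0$ and write $d=k+1$. For $t=(t_1,\dots,t_d)$ we put $t_0=1$ and

$$\operatorname{var}(t)=\Big(\sum_{i=1}^d(t_i-t_{i-1})^2\Big)^{1/2}.$$

The Cauchy-Schwarz and triangle inequalities give

$$\operatorname{var}(t)\ge\frac{|1-t_d|}{\sqrt d},\qquad \operatorname{var}(t)\le\operatorname{var}(t')+2|t-t'|. \tag{3.1}$$

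The following adversary argument is standard (compare [13, 15]). We state it so that the choice of the vectors $h_j$ is left open.

**Lemma 3.1.** *Let $m\ge2k+1$. Suppose that a rule assigns to every sequence $x^1,\dots,x^j\in\mathbb R^n$, $j\le d$, a vector $h_j$ orthogonal to all its terms. Then for every deterministic method with $k$ iterations there are vectors $h_1,\dots,h_d$, produced by the rule along one sequence, and a pair $(A,b)$ such that*

$$|Ax-b|=\operatorname{var}\big(\langle h_1,x\rangle,\dots,\langle h_d,x\rangle\big)\quad\text{for all }x\in\mathbb R^n, \tag{3.2}$$

*and the output of the method satisfies $|A\hat x-b|^2\ge1/d$.*

**Proof.** Let $b=e_1$ be a unit vector and put $h_0=0$. At iteration $j$ we answer the query $x^j$ with

$$\sum_{i<j}\langle h_i,x^j\rangle(e_i-e_{i+1})$$

and choose $h_j$ by the rule. We answer the query $s^j$ with

$$\sum_{i\le j}\langle e_i,s^j\rangle(h_i-h_{i-1})$$

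and choose a unit vector $e_{j+1}$ orthogonal to $e_1,\dots,e_j,s^1,\dots,s^j$. (Here and below sums start at $i=1$.) At the end we put $x^d=\hat x$ and choose $h_d$. With $e_{d+1}=0$, define

$$A=\sum_{i=1}^de_i(h_i-h_{i-1})^T=\sum_{i=1}^d(e_i-e_{i+1})h_i^T .$$

Since $h_i\perp x^j$ for $i\ge j$ and $e_i\perp s^j$ for $i>j$, all answers agree with this matrix. The $e_i$ are orthonormal, which gives (3.2). Finally, $\langle h_d,\hat x\rangle=0$, so (3.1) yields the last assertion. □

We now need a set $X$, fixed in advance, with two properties. For every chain produced by the rule, it must contain a point at which all $\langle h_i,x\rangle$ equal 1. Moreover, (3.2) must stay close to 1 or below on all of $X$. A ball of radius $\sqrt d$ with an orthonormal chain has the first property, but there $K_A$ is of order $d$.

## 4 The lower bound

Consider the tree of words of length at most $d$ in the alphabet $\{1,\dots,M\}$. The *children* of a word $v$ are the words $vc$. A *branch* is a word $p$ of length $d$, and $p|i$ denotes its prefix of length $i$. A *subtree* is a set of nonempty words that contains the nonempty prefixes of its members. We write $B$ for the Euclidean unit ball and $\|\cdot\|$ for the operator norm.

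We shall use the following fact [4, Theorem II.13]. If an $n\times L$ matrix, $L\le n$, has independent $\mathcal N(0,1/n)$ entries, then with probability at least $1-2e^{-t^2/2}$

$$\text{all its singular values lie within }(\sqrt L+t)/\sqrt n\text{ of }1. \tag{4.1}$$

Our first lemma gives a Euclidean analogue of Schulman's tree codes [16].

**Lemma 4.1.** *For all $n,d\ge1$ and $M\ge2$ one can assign vectors $a_v\in\mathbb R^n$ to the nonempty words so that the following holds. For every subtree with $L$ elements, where $225L\ln M\le n$, the Gram matrix of its vectors differs from the identity by at most $15\sqrt{L\ln M/n}$ in operator norm.*

**Proof.** A subtree with $L$ elements is determined by a depth-first traversal with $2L$ moves. There are therefore at most $(M+1)^{2L}\le M^{4L}$ of them. Take the $a_v$ independent with law $\mathcal N(0,I/n)$ and apply (4.1) with $t^2=12L\ln M$. The total probability of failure is at most $2\sum_{L\ge1}M^{-2L}<1$. Outside this event the singular values lie within $\eta=5\sqrt{L\ln M/n}\le1$ of 1, so their squares lie within $3\eta$ of 1. □

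To each branch $q$ we attach the point

$$x_q=\sum_{i=1}^da_{q|i}.$$

Let $t^{pq}\in\mathbb R^d$ have $i$th coordinate 1 if $p|i=q|i$, and 0 otherwise. It consists of ones followed by zeros, so $\operatorname{var}(t^{pq})\le1$. Suppose that the Gram matrix of the vectors along any two branches is within $\theta\le1$ of the identity. Applying it to the indicator of the prefixes of $q$, we get

$$\Big|\big(\langle a_{p|i},x_q\rangle\big)_{i=1}^d-t^{pq}\Big|\le\theta\sqrt d,\qquad|x_q|\le\sqrt{2d}. \tag{4.2}$$

Thus the vectors along a branch form a chain of small variation on the convex hull of all the $x_q$.

These vectors must still be made orthogonal to the queries, and the matrix of corrections must be small in operator norm. We achieve this by the upper barrier argument of Batson, Spielman and Srivastava [3], which we include for completeness.

**Lemma 4.2.** *Let $S$ be symmetric, with $S\prec uI$ and $\operatorname{tr}(uI-S)^{-1}\le M/4$. Let $w_1,\dots,w_M$ satisfy $\sum_cw_cw_c^T\preceq2I$. Then for some $c$ the same two conditions hold with $S+w_cw_c^T$ and $u'=u+4/M$ in place of $S$ and $u$.*

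**Proof.** Put $R=(uI-S)^{-1}$, $R_1=(u'I-S)^{-1}$ and $\gamma=\operatorname{tr}R-\operatorname{tr}R_1$. Then $\gamma=(4/M)\operatorname{tr}(RR_1)\ge(4/M)\operatorname{tr}R_1^2$. Hence the average over $c$ of

$$\langle w_c,R_1^2w_c\rangle/\gamma+\langle w_c,R_1w_c\rangle$$

is at most $(2/M)(M/4+M/4)=1$. Choose $w=w_c$ for which this quantity is at most 1. Then $\langle w,R_1w\rangle<1$, so $S+ww^T\prec u'I$. By the Sherman-Morrison formula,

$$\operatorname{tr}(u'I-S-ww^T)^{-1}=\operatorname{tr}R_1+\frac{\langle w,R_1^2w\rangle}{1-\langle w,R_1w\rangle}\le\operatorname{tr}R_1+\gamma=\operatorname{tr}R.\qquad\square$$

We can now prove the lower bound in (1.5).

**Theorem 4.3.** *Let $k\ge1$ and $m,n\ge2k+2$. There is a convex compact set $X\subset\mathbb R^n$ such that every deterministic method with $k$ iterations, on some admissible pair $(A,b)$, returns a point with*

$$|A\hat x-b|^2\ge\frac{K_A}{(k+1)\left(1+1600(k+1)\sqrt{\ln n/n}\right)^2}.$$

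**Proof.** Put $\theta=80\sqrt{d\ln n/n}$. By Lemma 3.1 it suffices to find a set and a rule for which the resulting systems are solvable on $X$ and

$$\sqrt{K_A}\le1+20\theta\sqrt d. \tag{4.3}$$

The rule will choose $h_j$ as a unit vector orthogonal to

$$V_j=\operatorname{span}\{x^1,\dots,x^j,h_1,\dots,h_{j-1}\}.$$

These subspaces increase and have dimension less than $2d$. The matrix $H=[h_1,\dots,h_d]$ then has orthonormal columns, and by (3.2) the point $x^*=h_1+\dots+h_d$ satisfies $Ax^*=b$.

If $\theta>1/2$, take $X=\sqrt d\,B$ and any such rule. Then $x^*\in X$, and (3.1) with $t'=0$ gives $\sqrt{K_A}\le1+2\sqrt d$. This implies (4.3).

Now let $\theta\le1/2$, and put $M=\lfloor n/(450\ln n)\rfloor$. Since $n/\ln n\ge25600\,d$, we have $M\ge n/(460\ln n)\ge d$ and $12d/M\le\theta^2$. Take the vectors of Lemma 4.1. Two branches form a subtree with at most $2d$ elements, so their Gram matrix is within $\theta$ of the identity and (4.2) holds. The children of a word $v$, with their prefixes, form a subtree with at most $2M$ elements. Hence

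$$\sum_ca_{vc}a_{vc}^T\preceq2I. \tag{4.4}$$

Define

$$X=\operatorname{conv}\{x_q:\ q\text{ a branch}\}+3\theta\sqrt d\,B .$$

The rule builds a branch $p$ one letter at a time. By extending an orthonormal basis as the subspaces grow, we identify the $V_j$ with subspaces of $\mathbb R^{2d}$. In this space the conditions of Lemma 4.2 hold for $S=0$ and $u=8d/M$.

At step $j$ we project the vectors of the $M$ children of $p|(j-1)$ onto $V_j$. By (4.4), Lemma 4.2 applies to these projections. It selects the child $p|j$, whose projection we denote by $w^j$, and we add $w^j(w^j)^T$ to $S$. Throughout the process $u\le12d/M\le\theta^2$. Therefore $W=[w^1,\dots,w^d]$ satisfies $\|W\|\le\theta$.

Put $\nu_j=|a_{p|j}-w^j|$. Since $\nu_j^2=|a_{p|j}|^2-|w^j|^2$, we have $|\nu_j^2-1|\le\theta+\theta^2<1$. Thus $\nu_j>0$ and $|\nu_j-1|\le2\theta$. We set

$$h_j=(a_{p|j}-w^j)/\nu_j .$$

The matrix $U=[a_{p|1},\dots,a_{p|d}]$ equals $H\operatorname{diag}(\nu_j)+W$, so $\|U-H\|\le3\theta$. Consequently $|x^*-x_p|\le3\theta\sqrt d$, and $x^*\in X$.

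Finally, let $x=x_q+z$ with $|z|\le3\theta\sqrt d$. By (4.2),

$$|H^Tx-t^{pq}|\le|U^Tx_q-t^{pq}|+\|U-H\|\,|x_q|+|z|\le10\theta\sqrt d .$$

By (3.1) and (3.2), $|Ax-b|\le1+20\theta\sqrt d$. Convexity extends this to all of $X$, which proves (4.3). □

**Corollary 4.4.** *Let $m\ge1$, $n\ge2$ and $0<\epsilon<1$, and let $k(\epsilon)$ be the least $k\ge1$ with $E_k(m,n)\le\epsilon$. Then, with an absolute constant $c>0$,*

$$c\min\Big\{m,\,n,\,\frac1\epsilon,\,\Big(\frac n{\epsilon\ln n}\Big)^{1/3}\Big\}\le k(\epsilon)\le1+\min\Big\{m,\,n,\,\frac1\epsilon,\,\Big(\frac n\epsilon\Big)^{1/3}\Big\}.$$

**Proof.** The whole matrix can be read in $\min\{m,n\}$ iterations. The other two upper bounds follow from (1.4) and Theorem 2.1. For the lower bound put $d=k(\epsilon)+1\le2k(\epsilon)$. Either $2d>\min\{m,n\}$, or Theorem 4.3 gives $1/\epsilon\le2d+2\cdot1600^2d^3\ln n/n$. □

## 5 Randomized methods

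The adversary of Lemma 3.1 makes later vectors orthogonal to earlier queries. This is impossible when the matrix is fixed before random queries are drawn. We shall instead hide a random branch under a Gaussian matrix that is negligible on $X$ but large in the Euclidean geometry. Methods are assumed to be measurable and to be defined, in any way, on inadmissible pairs too.

Let $N$ be an integer exceeding a sufficiently large absolute multiple of $d$, and put

$$m=N^5,\qquad n=N^{16},\qquad M=2^{N^4},\qquad\sigma=N^{-7/2},\qquad\kappa=\sigma\sqrt n .$$

The vectors of Lemma 4.1 then have two properties.

(a) The Gram matrix of any two branches is within $N^{-5}$ of the identity, so (4.2) holds with $\theta=N^{-5}$.

(b) For each unit vector $x$ and each word $v$, fewer than $2N^{11}$ children satisfy $\langle a_{vc},x\rangle^2>N^{-11}$.

To see (b), note that $2N^{11}$ children and their prefixes form a subtree with at most $3N^{11}$ elements. Its Gram matrix has norm at most 2, so the squared inner products sum to at most 2.

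Define

$$X=\operatorname{conv}\{x_q:\ q\text{ a branch}\}+\frac{8\sqrt d}{N\kappa}B. \tag{5.1}$$

Choose independently a uniformly distributed branch $p$, vectors $e_1,\dots,e_d$ with law $\mathcal N(0,I_m/m)$, and an $m\times n$ matrix $G$ with independent $\mathcal N(0,\sigma^2)$ entries. Write $a_i=a_{p|i}$, $a_0=0$, $e_{d+1}=0$, and set

$$A_0=\sum_{i=1}^de_i(a_i-a_{i-1})^T=\sum_{i=1}^d(e_i-e_{i+1})a_i^T,\qquad A=A_0+G,\qquad b=e_1. \tag{5.2}$$

By linearity we may assume that the queries $x^1,\dots,x^k$ are orthonormal, and likewise $s^1,\dots,s^k$. Let $x^d$ be a unit vector, determined by $\hat x$, with $\hat x=|\hat x|x^d$.

**Lemma 5.1.** *For any method applied to (5.2), let $\mathcal B$ be the event that $\langle a_i,x^j\rangle^2>N^{-11}$ for some $1\le j\le i\le d$. Then $\mathcal B$ has probability at most $10d^2/N^2$.*

**Proof.** We may fix the internal randomness of the method. Let $P_j$ project onto the orthogonal complement of $s^1,\dots,s^{j-1}$, and $Q_j$ onto that of $x^1,\dots,x^j$. The new information at iteration $j$ is $y^j=P_jAx^j$, followed by $z^j=Q_jA^Ts^j$. The other components are determined by earlier answers.

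We use Gaussian conditioning, as in [17]. Given $p$, the $e_i$ and the past, the block $P_jGQ_{j-1}$ has independent $\mathcal N(0,\sigma^2)$ entries in orthonormal bases of the two subspaces. This follows by induction, because $y^j$ exposes one column of the block and $z^j$ one row of the remainder. Hence the process has the same law as

$$y^j=P_j(A_0x^j+\sigma\xi^j),\qquad z^j=Q_j(A_0^Ts^j+\sigma\zeta^j), \tag{5.3}$$

with independent standard Gaussian vectors $\xi^j,\zeta^j$. Let $\mathbb P_0$ be the joint law of $p$, the $e_i$ and these observations. Put

$$\alpha^j=\sum_{i\ge j}\langle a_i,x^j\rangle(e_i-e_{i+1}),\qquad\beta^j=\sum_{i>j}\langle e_i,s^j\rangle(a_i-a_{i-1}).$$

Define $\mathbb P_1$ by replacing $A_0x^j$ with $A_0x^j-\alpha^j$ in (5.3). Define $\mathbb P_2$ by also replacing $A_0^Ts^j$ with $A_0^Ts^j-\beta^j$. We bound the probability of $\mathcal B$ under $\mathbb P_2$, $\mathbb P_1$ and $\mathbb P_0$ in turn.

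Under $\mathbb P_2$ the vector $x^j$ depends on $p$ only through $p|(j-1)$. For $i\ge j$, the $i$th letter of $p$ is therefore uniform given $x^j$ and $p|(i-1)$. By (b),

$$\mathbb P_2(\mathcal B)\le2d^2N^{11}/M\le e^{-N^4/2}.$$

Under $\mathbb P_1$, a vector $e_i$ with $i>j$ affects the choice of $s^j$ only through the numbers $\langle e_i,s^l\rangle$, $l<j$. Since $s^j$ is a unit vector orthogonal to these $s^l$, the number $\langle e_i,s^j\rangle$ has law $\mathcal N(0,1/m)$. By (a), $|\beta^j|^2\le8\sum_{i>j}\langle e_i,s^j\rangle^2$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\sum_{j=1}^k\frac{\mathbb E_1|\beta^j|^2}{2\sigma^2}\le\frac{4d^2}{m\sigma^2}=4d^2N^2 .$$

On the other hand, data processing gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\ge\mathbb P_1(\mathcal B)\ln(1/\mathbb P_2(\mathcal B))-\ln2$. Therefore $\mathbb P_1(\mathcal B)\le9d^2/N^2$.

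Finally, run the processes $\mathbb P_0$ and $\mathbb P_1$ with the same $p$ and $e_i$. While their histories agree, the conditional laws of the next $z^j$ coincide. If moreover none of the inequalities defining $\mathcal B$ has occurred up to and including $x^j$, the laws of $y^j$ are at total variation distance at most

$$\frac{|\alpha^j|}{2\sigma}\le N^{-2}\sum_{i=1}^d|e_i| .$$

Coupling step by step and using $\mathbb E|e_i|\le1$, we obtain $\mathbb P_0(\mathcal B)\le\mathbb P_1(\mathcal B)+d^2/N^2$. □

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $0<\delta<1$, let $N\ge Ck/\delta$ be an integer, and put $m=N^5$, $n=N^{16}$. Then on the set (5.1) every randomized method with $k$ iterations, on some admissible pair $(A,b)$, returns with probability at least $1-\delta$ a point with*

$$|A\hat x-b|^2\ge(1-\delta)\frac{K_A}{k+1}.$$

**Proof.** Consider the following conditions on the data (5.2):

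(i) the singular values of $[e_1,\dots,e_d]$ lie within $2N^{-2}$ of 1;

(ii) the $m$ singular values of $G$ lie in $[3\kappa/4,5\kappa/4]$;

(iii) $|Gx_q|\le3\sqrt d/N$ for all branches $q$.

By (4.1), conditions (i) and (ii) each fail with probability at most $2e^{-N/2}$. For a fixed branch, $|Gx_q|\le2\sigma\sqrt m\,|x_q|\le3\sqrt d/N$ except with probability $e^{-m/2}$, and there are $2^{dN^4}$ branches. By Lemma 5.1, if $C$ is large, then with probability at least $1-\delta$ all three conditions hold and $\mathcal B$ does not occur. We can therefore fix data satisfying (i)-(iii) for which the method avoids $\mathcal B$ with probability at least $1-\delta$.

By (i), $|A_0x-b|$ equals $\operatorname{var}(\langle a_1,x\rangle,\dots,\langle a_d,x\rangle)$ up to a factor $1\pm2N^{-2}$. By (i) and (a), $\|A_0\|\le4$, so the $m$ singular values of $A$ lie in $[\kappa/2,2\kappa]$.

From (3.1), (4.2) and (iii) we get $|Ax_p-b|\le4\sqrt d/N$. Hence $Ax=b$ has a solution within distance $8\sqrt d/(N\kappa)$ of $x_p$, and this solution belongs to $X$. The same relations give, for all $x\in X$,

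$$|Ax-b|\le(1+2N^{-2})(1+2N^{-5}\sqrt d)+\frac{3\sqrt d}N+\frac{16\sqrt d}N\le1+\frac{20\sqrt d}{N}.$$

We also have $|Gx|\le13\sqrt d/N$ and $|x|\le2\sqrt d$ on $X$. Outside $\mathcal B$ it follows that $|\langle a_d,\hat x\rangle|\le2\sqrt d\,N^{-11/2}$. By (3.1),

$$|A\hat x-b|\ge\frac{(1-2N^{-2})(1-2\sqrt d\,N^{-11/2})}{\sqrt d}-\frac{13\sqrt d}N\ge\frac{1-14d/N}{\sqrt d}.$$

For large $C$ the last two displays yield the assertion. □

The exponents 5 and 16 have not been optimized.

## 6 A hard linear program

The sets above are built from exponentially many random points, whereas aggregation is meant for sets with a manageable description. We now obtain the same effect with an explicit polytope. The random tree is replaced by low-degree extensions of words, as in [2]. The convex hull is replaced by a relaxation through local marginals, as in linear programming decoding [7]. The point of the construction is that the last letter of a word can be read on every line through one designated point. Local constraints then force the chain to be almost monotone.

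Let $\nu=\lceil\log_2d\rceil$, let $q$ be a prime with $d^4\le q\le2d^4$, and let $F$ be the field with $q$ elements. Fix distinct points $\omega_1,\dots,\omega_d\in\{0,1\}^\nu$. Let $\chi_j(z)$ be the product of $\nu$ factors, each $z_l$ or $1-z_l$, that equals 1 at $\omega_j$ and 0 elsewhere on $\{0,1\}^\nu$. To a word $v=(c_1,\dots,c_j)$ over $F$ we attach the polynomial

$$P_v=c_1\chi_1+\dots+c_j\chi_j .$$

It has degree at most $\nu$, and $P_v(\omega_j)=c_j$. The empty word gives the zero polynomial.

The program has two groups of nonnegative variables:

- $x(j,z,\alpha)$, for $0\le j\le d$, $z\in F^\nu$ and $\alpha\in F$;
- $\pi(j,y,Q)$, for $1\le j\le d$, $y\in F^\nu$ and univariate polynomials $Q$ over $F$ of degree at most $\nu$.

We require $x(0,z,0)=1$ and $x(0,z,\alpha)=0$ for $\alpha\ne0$. For all $j\ge1$, $y$, $\alpha$ and $\xi\in F\setminus\{0\}$, with $z=\omega_j+\xi y$, we also require

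$$\sum_{Q:\ Q(\xi)=\alpha}\pi(j,y,Q)=x(j,z,\alpha), \tag{6.1}$$

$$\sum_{Q:\ Q(\xi)-Q(0)\chi_j(z)=\alpha}\pi(j,y,Q)=x(j-1,z,\alpha). \tag{6.2}$$

Let $X$ be the set of solutions. Summing over $\alpha$ shows, by induction on $j$, that all $x(j,z,\cdot)$ and $\pi(j,y,\cdot)$ are probability vectors. So $X$ is a polytope in standard form with coefficients $0,\pm1$. The numbers of variables and equations are $O(dq^{2\nu+1})=\exp(O(\ln^2d))$.

For a word $p\in F^d$ put $Q_{j,y}(\xi)=P_{p|j}(\omega_j+\xi y)$. Then $Q_{j,y}(0)$ is the $j$th letter of $p$, and so

$$Q_{j,y}(\xi)-Q_{j,y}(0)\chi_j(z)=P_{p|(j-1)}(z)\qquad\text{for }z=\omega_j+\xi y. \tag{6.3}$$

Hence the point masses at $P_{p|j}(z)$ and at $Q_{j,y}$ define a point $x_p\in X$. For an arbitrary point of $X$, put

$$\bar t_j=q^{-\nu}\sum_{z\in F^\nu}x\big(j,z,P_{p|j}(z)\big).$$

Then $\bar t_j\in[0,1]$ and $\bar t_0=1$.

**Lemma 6.1.** *For every $p\in F^d$ and every point of $X$, one has $\operatorname{var}(\bar t)\le1+2d\nu/(q-1)$.*

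**Proof.** Let $\gamma_j=q^{-\nu}\sum_y\pi(j,y,Q_{j,y})$. For each $\xi\ne0$ the map $y\mapsto\omega_j+\xi y$ is a bijection of $F^\nu$. By (6.2) and (6.3) with $\xi=1$, we have $\bar t_{j-1}\ge\gamma_j$.

Next, take $\alpha=Q_{j,y}(\xi)$ in (6.1) and average over $y$ and $\xi\ne0$. A polynomial $Q\ne Q_{j,y}$ agrees with $Q_{j,y}$ at no more than $\nu$ points. Therefore

$$\bar t_j\le\gamma_j+\frac\nu{q-1}\le\bar t_{j-1}+\frac\nu{q-1}.$$

The increases of $\bar t$ sum to at most $d\nu/(q-1)$, and the decreases exceed them by at most 1. Since $\operatorname{var}(\bar t)\le\sum_j|\bar t_j-\bar t_{j-1}|$, the result follows. □

**Theorem 6.2.** *Let $k\ge1$ and $m\ge2k+1$, and let $X$ be the polytope above, with $\exp(O(\ln^2(k+1)))$ variables and constraints. Every deterministic method with $k$ iterations, on some admissible pair $(A,b)$, returns a point with*

$$|A\hat x-b|^2\ge\frac{K_A}{k+24}.$$

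**Proof.** No $\chi_j$ vanishes on $Z=(F\setminus\{0,1\})^\nu$, and $Z$ contains a fraction at least $1-2\nu/q$ of $F^\nu$. For a word $v$ of length $j$, define a linear functional of the variables by

$$\langle a_v,x\rangle=\frac1{|Z|}\sum_{z\in Z}x\big(j,z,P_v(z)\big).$$

On $X$ we have $|\langle a_{p|j},x\rangle-\bar t_j|\le2\nu/q$. For $z\in Z$ the map $c\mapsto P_{vc}(z)$ is a bijection of $F$. Hence on $X$ the numbers $\langle a_{vc},x\rangle$, $c\in F$, are nonnegative and sum to 1.

We define a rule for Lemma 3.1. Suppose that $v=p|(j-1)$ has been chosen. The vectors $\lambda\in\mathbb R^F$ for which $\sum_c\lambda_ca_{vc}$ is orthogonal to $x^1,\dots,x^j$ form a subspace of dimension at least $q-d$. The orthogonal projector $\Pi$ onto it thus has a diagonal entry $\Pi_{cc}\ge1-d/q$.

Take this $c$ as the next letter of $p$, and let $\lambda$ be column $c$ of $\Pi$ divided by $\Pi_{cc}$. Then $\lambda_c=1$ and $|\lambda|^2=1/\Pi_{cc}$. The other coordinates of $\lambda$ therefore have absolute value at most $\sqrt{d/(q-d)}$. Set

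$$h_j=\sum_{c'\in F}\lambda_{c'}a_{vc'} .$$

At $x_p$ the functional $a_{vc}$ equals 1 and its siblings vanish. Hence $\langle h_j,x_p\rangle=1$ for all $j$, that is, $Ax_p=b$. At any point of $X$,

$$|\langle h_j,x\rangle-\bar t_j|\le\frac{2\nu}q+\sqrt{\frac d{q-d}} .$$

We now use (3.1), (3.2) and Lemma 6.1, together with $d\ge2$, $\nu\le d-1$ and $q\ge d^4$:

$$\sqrt{K_A}\le1+\frac{2d\nu}{q-1}+\frac{4\nu\sqrt d}{q}+\frac{2d}{\sqrt{q-d}}\le1+\frac5d .$$

Since $d(1+5/d)^2\le d+23=k+24$, Lemma 3.1 completes the proof. □

In particular, for no $\gamma>0$ can deterministic methods guarantee $|A\hat x-b|^2\le K_A(\ln n)^{O(1)}k^{-1-\gamma}$ on all polytopes in standard form with $n$ variables. The acceleration known for the simplex does not extend to general linear programming constraints.

## 7 Bounded variables

The complexity estimate for linear programming in [6] concerns the case in which $X$ is a box. There (1.4) can be improved in every dimension, still with one aggregate per subproblem. It suffices to combine aggregation with the diagonal scaling of [5].

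After an affine change of variables, let $X=[-1,1]^n$. Let $\varphi\ge f^*$, and choose $u^0\in X$ with $f(u^0)\le\varphi$. At iteration $j=0,1,\dots$ compute

$$r^j=Au^j-b,\qquad g^j=A^Tr^j,\qquad s^j=\sum_{l=0}^jr^l,\qquad D_{j,i}=\Big(\sum_{l=0}^j(g_i^l)^2\Big)^{1/2},$$

and let $u^{j+1}$ solve

$$\min\Big\{\langle g^j,u\rangle+\tfrac12\sum_iD_{j,i}(u_i-u_i^j)^2:\ u\in X,\ f(u)\le\varphi,\ \langle s^j,Au-b\rangle\le0\Big\}. \tag{7.1}$$

Since $A^Ts^j=g^0+\dots+g^j$, no further products are needed.

**Theorem 7.1.** *If $X$ is a box and $\varphi\ge f^*$, then $\hat x=(u^0+\dots+u^{k-1})/k$ satisfies $f(\hat x)\le\varphi$ and $|A\hat x-b|^2\le15K_A/k^2$.*

**Proof.** A solution $x^*$ of (1.1)-(1.3) is feasible in each subproblem. The optimality condition for (7.1) gives, with the convention $0/0=0$,

$$|r^j|^2=\langle g^j,u^j-x^*\rangle\le\frac12\sum_iD_{j,i}\big[(u_i^j-x_i^*)^2-(u_i^{j+1}-x_i^*)^2\big]+\frac12\sum_i\frac{(g_i^j)^2}{D_{j,i}} .$$

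Put $R=\sum_{j<k}|r^j|^2$ and $D=\sum_iD_{k-1,i}$. The $D_{j,i}$ are nondecreasing in $j$, the squared coordinate differences are at most 4, and $\sum_{j<k}(g_i^j)^2/D_{j,i}\le2D_{k-1,i}$. Summation therefore gives $R\le3D$.

By the symmetry of the box, $|Ax|\le\sqrt{K_A}$ on $X$. Hence $\|A^Ty\|_1\le\sqrt{K_A}\,|y|$ for all $y$. With independent standard Gaussian variables $\gamma_j$ we obtain

$$D=\sqrt{\pi/2}\;\mathbb E\Big\|A^T\sum_{j<k}\gamma_jr^j\Big\|_1\le\sqrt{\pi K_AR/2}.$$

Thus $R\le9\pi K_A/2<15K_A$. The aggregate constraint gives $|s^{j+1}|^2\le|s^j|^2+|r^{j+1}|^2$, so $k^2|A\hat x-b|^2=|s^{k-1}|^2\le R$. The bound on $f(\hat x)$ follows from convexity. □

For a linear objective, (7.1) is a separable quadratic program with bounds and two linear inequalities. When the optimal value is known, the accuracy $|A\hat x-b|^2\le\epsilon$ is reached in $O(\sqrt{K_A/\epsilon})$ iterations, compared with $O(K_A/\epsilon)$ in [6].
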